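# The Precision Cost of Approximating Functions on Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Sets needs $M$ latent dimensions to represent the maximum of $M$ numbers, but only one to approximate it. We ask what this saving costs in precision, measured by the total number of fixed-point bits in the latent vector. With $M$ dimensions, error $\epsilon$ costs $\Theta(\log(1/\epsilon))$ bits. With even one dimension fewer, every continuous encoder needs $\Omega(1/\epsilon)$ bits. This jump occurs for the maximum, the median, and every other Lipschitz set function with a kink where its inputs coincide. For the maximum we also find the constant. With $N\le M/2$ dimensions the cost is $\log_2(M/\sqrt N)/(2\epsilon)$ bits, up to lower-order terms. Log-sum-exp is therefore asymptotically optimal in one dimension, and increasing the dimension to $M/2$ saves only about half of the bits.

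## 1 Introduction

Many learning problems have inputs which are unordered collections, such as the points of a scan or the readings of a sensor network. A model for such data should be *permutation-invariant*. Deep Sets (Zaheer et al., 2017) achieves this by encoding each element with a function $\phi$, adding the encodings in a *latent space* $\mathbb R^N$, and decoding the sum with a function $\rho$.

Wagstaff et al. (2019, 2022) study how large $N$ must be for sets of $M$ real numbers. They show that exact continuous representation of $\max$ requires $N\ge M$, and that approximation of a certain alternating function of the sorted inputs does too. A separate function is needed for the second result because $\max$ is easy to approximate. The log-sum-exp formula
$$\max(\mathbf x)\approx \tfrac1a\ln\textstyle\sum_i e^{ax_i}$$
uses one latent dimension and has error at most $(\ln M)/a$.

This formula has a cost which dimension does not record. To reach error $\epsilon$, its latent values must range over a number of orders of magnitude proportional to $1/\epsilon$. Wagstaff et al. (2022) reject a different one-dimensional encoding, for countable domains, because of its demands on precision. It is natural to ask whether the cost of log-sum-exp is avoidable. Could a better encoder, perhaps with a few more dimensions, approximate $\max$ with moderate precision?

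We show that this is impossible below $M$ dimensions. The threshold for exact representation reappears in approximation as an exponential jump in the number of bits. The paper is organised as follows:

- Section 2 reviews the known limits of sum pooling;
- Section 3 proves that the jump at $N=M$ occurs for a broad class of functions, including every unequally weighted combination of order statistics;
- Section 4 finds the rate for $\max$ whenever $N\le M/2$, using a lower bound for all continuous encoders and a new encoder which improves on log-sum-exp.

## 2 Known Limits of Sum Pooling

### 2.1 Dimension

Most lower bounds for Deep Sets concern dimension or width. Beyond the results above, Syed et al. (2026) show that universality on sets of $M$ points in $\mathbb R^d$ requires $d(M-1)$ latent dimensions, and they give bounds for Janossy pooling. Zweig and Bruna (2022) prove exponential width bounds for high-dimensional elements and analytic activations. These approximation bounds rest on specially constructed targets. No bound on dimension alone can apply to the approximation of $\max$.

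### 2.2 Stability and Noise

Amir et al. (2023) show that sum embeddings cannot be bi-Lipschitz, under a mild differentiability assumption, and Davidson and Dym (2025) study their Hölder stability. These works ask how well an embedding preserves the whole set. We ask it to preserve a single number, and we allow the encoder to change with the accuracy.

Noisy sums are standard in over-the-air computation (Goldenbaum et al., 2013). In that setting Razavikia (2026) expresses the worst-case error of a fixed continuous encoder through a modulus of continuity, which is the criterion used in Definition 1. Bhattacharyya (2026) proves lower bounds for Deep Sets with noisy sums and Boolean inputs through communication complexity. As Section 3.2 explains, counting arguments of that kind cannot give our results. We know of no earlier superlogarithmic lower bound, as a function of $1/\epsilon$, on the number of bits needed for $\max$ with $1<N<M$.

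## 3 Precision and Latent Dimension

### 3.1 Preliminaries

#### 3.1.1 Definitions and Notation

Throughout, $M\ge2$, and $f:[0,1]^M\to\mathbb R$ is continuous and permutation-invariant. An *encoder* is a continuous map $\phi:[0,1]\to\mathbb R^N$, and $\Phi(\mathbf x):=\sum_i\phi(x_i)$. We write $\operatorname{osc}\phi_j:=\max\phi_j-\min\phi_j$. Logarithms are to base 2, and $0<\epsilon<1/2$. The *increment* of a function $\gamma$ over $[u,v]$ is $\gamma(v)-\gamma(u)$.

**Definition 1.** An encoder *$\epsilon$-resolves* $f$ if
$$\|\Phi(\mathbf x)-\Phi(\mathbf y)\|_\infty\le1\quad\Longrightarrow\quad|f(\mathbf x)-f(\mathbf y)|\le2\epsilon .$$

Equivalently, some decoder recovers $f$ to within $\epsilon$ when each latent coordinate is perturbed by up to $1/2$. Given such a decoder, evaluate it at the midpoint of $\Phi(\mathbf x)$ and $\Phi(\mathbf y)$ to obtain the implication. Conversely, let the decoder return the midrange of the values of $f$ consistent with its input.

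**Definition 2.** The *cost* of an encoder is
$$b(\phi):=\sum_{j=1}^N\log(1+\operatorname{osc}\phi_j).$$
We write $B_N(f,\epsilon)$ for the infimum of $b(\phi)$ over encoders into $\mathbb R^N$ which $\epsilon$-resolve $f$. It is infinite if there are none.

Up to an additive $O(N\log M)$, the cost is the number of bits needed to store the coordinates of $\Phi(\mathbf x)$ rounded to integers. A constant coordinate costs nothing, so $B_N$ is non-increasing in $N$.

The cost also controls Lipschitz constants. Suppose that $\phi$ takes values in $[0,1]^N$, that $\rho$ is $L$-Lipschitz for $\|\cdot\|_\infty$, and that $|\rho\circ\Phi-f|\le\epsilon$. Then $\frac L{2\epsilon}\phi$ is an encoder which $2\epsilon$-resolves $f$, so
$$N\log\Big(1+\frac L{2\epsilon}\Big)\ge B_N(f,2\epsilon).\tag{1}$$

#### 3.1.2 Background Theorems

We need two standard topological facts. We include their proofs because our encoders need not have bounded variation.

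**Theorem 3** (Hobby and Rice, 1965). *Let $\gamma:[0,1]\to\mathbb R^N$ be continuous. One can cut $[0,1]$ in at most $N$ places and give each resulting interval a sign so that the signed increments of $\gamma$ sum to zero.*

*Proof.* Given a unit vector $(u_0,\dots,u_N)$, take consecutive intervals of lengths $u_i^2$ and signs $\operatorname{sign}(u_i)$. The signed sum is a continuous odd map $S^N\to\mathbb R^N$, so it has a zero by the Borsuk–Ulam theorem. ∎

**Lemma 4.** *Let $\gamma_1,\dots,\gamma_d:[0,1]\to\mathbb R^d$ be continuous, with increments $v_1,\dots,v_d$. The Minkowski sum of their images has volume at least $|\det(v_1,\dots,v_d)|$.*

*Proof.* We may assume that the determinant is non-zero, and then that $\gamma_i(0)=0$ and the $v_i$ are the standard basis. The map $\tau\mapsto\sum_i\gamma_i(\tau_i)$ descends to a self-map of the torus $\mathbb R^d/\mathbb Z^d$. Straightening each curve with its endpoints fixed gives a homotopy to the identity, so this map is onto. The integer translates of the Minkowski sum therefore cover $\mathbb R^d$, and its volume is at least 1. ∎

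We also use Ostrowski's bound (see Bhatia, 1997, Chapter VIII). If two monic polynomials of degree $M$ have roots in $[0,1]$ and coefficients differing by at most $\eta$, then their roots can be matched to within $C_M\eta^{1/M}$.

### 3.2 The Role of Continuity

Without continuity, one dimension and $O(\log(1/\epsilon))$ bits would suffice for every Lipschitz $f$. Take $\eta$ proportional to $\epsilon$, let $W$ be the least integer above $M\eta^{-M}$, and set
$$\phi(x)=2\sum_{j=1}^M\lfloor x/\eta\rfloor^jW^j.$$
The base-$W$ digits of $\Phi(\mathbf x)/2$ are the first $M$ power sums of the rounded inputs, and these determine the rounded inputs up to order.

Thus limited precision alone does not prevent the approximation of $\max$ in one dimension. By log-sum-exp, neither does continuity alone. Our lower bounds arise from the two constraints together.

### 3.3 A Threshold at $M$ Dimensions

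**Definition 5.** The function $f$ has a *kink* if there are $t\in(0,1)$ and a $C^1$ function $g$, defined near $(t,\dots,t)$ in $\mathbb R^M$, such that:

1. $f(\mathbf x)=g(\mathbf x)$ for all $\mathbf x$ near $(t,\dots,t)$ with $x_1\le\dots\le x_M$;
2. the entries of $\mathbf w:=\nabla g(t,\dots,t)$ are not all equal.

Every function $\mathbf w^\intercal\mathtt{sort}(\mathbf x)$ with unequal weights has a kink. This includes the maximum, the range, every order statistic, trimmed means and the Gini mean difference. Adding a smooth permutation-invariant function preserves a kink.

**Theorem 6.** *Suppose that $f$ has a kink.*

1. *If $N<M$, there is $c>0$ such that $B_N(f,\epsilon)\ge c/\epsilon$ for all sufficiently small $\epsilon$.*
2. *If $N\ge M$ and $f$ is Lipschitz, then $B_N(f,\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

By (1), a Deep Sets model with $N<M$ and an encoder taking values in $[0,1]^N$ needs a decoder with Lipschitz constant $2^{\Omega(1/\epsilon)}$. The order $1/\epsilon$ is attained by the $k$-th largest element whenever $k\le N<M$ (Appendix A.2).

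#### 3.3.1 Proof of Theorem 6

The idea is that an encoder with few bits must have many short intervals on which its increments have comparable size. A volume argument forces linear relations between these increments. The relations are inconsistent with a kink by the following lemma, which is proved in Appendix A.1.

**Lemma 7.** *Let $T=(2N+1)(2\cdot4^N+3)$. Consider a finite totally ordered set of* pieces, *divided into consecutive blocks called* cells. *Let the cells be partitioned into $T$* families, *which may interleave. Give each piece $e$ a vector $D_e\in\mathbb R^N$ and a number $\lambda_e$, and let $\mathbf w\in\mathbb R^{N+1}$. Suppose that:*

1. *the vectors of each family span $\mathbb R^N$;*
2. *each cell has a piece with $\lambda_e\ne0$;*
3. *for all pieces $e_1<\dots<e_{N+1}$,*
$$\det\begin{pmatrix}D_{e_1}&\cdots&D_{e_{N+1}}\\ w_1\lambda_{e_1}&\cdots&w_{N+1}\lambda_{e_{N+1}}\end{pmatrix}=0.\tag{2}$$

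*Then $w_1=\dots=w_{N+1}$.*

*Proof of Theorem 6, part 1.* We may take $N=M-1$. Suppose that the claim fails. Then along some sequence $\epsilon\to0$ there are encoders $\phi$ which $\epsilon$-resolve $f$ and whose costs $b$ satisfy $\epsilon b\to0$. Put
$$\kappa=(\epsilon(b+1))^{1/3},\qquad \ell=\epsilon/\kappa,\qquad n=\lceil(b+1)/\kappa\rceil .$$
Then
$$\epsilon/\ell\to0,\qquad n\ell\to0,\qquad n/(b+1)\to\infty.\tag{3}$$
With $t$ as in Definition 5, divide $[t,t+n\ell]$ into $n$ closed *cells* of length $\ell$.

**Step 1: Making every cell non-degenerate.** In the interior of each cell, choose points $\tau_0<\dots<\tau_N$ very close together. For $i=1,\dots,N$, add to $\phi_i$ a narrow tent function of height $1/(2M)$ centred at $\tau_i$. Take the supports of the tents to be disjoint and to avoid $\tau_0$. Call the new encoder $\psi$, and its pooled map $\Psi$. Since $\|\Psi-\Phi\|_\infty\le1/2$,
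$$\Psi(\mathbf x)=\Psi(\mathbf y)\quad\Longrightarrow\quad|f(\mathbf x)-f(\mathbf y)|\le2\epsilon.\tag{4}$$

A *frame* is a list of $N$ intervals, each contained in some cell. Its *volume* is the absolute determinant of the increments of $\psi$ over these intervals. Every frame has volume at most $N!\,2^b$. If the $\tau_i$ are close enough, the intervals $[\tau_0,\tau_i]$ form a frame of volume at least $(4M)^{-N}$ inside each cell.

**Step 2: Finding comparable frames.** Choose a frame of maximal volume, and remove the at most $N$ cells which contain its intervals. These cells form a *family*. Repeat with the remaining cells. This gives at least $n/N$ frames, with volumes
$$N!\,2^b\ge V_1\ge V_2\ge\dots\ge(4M)^{-N}.$$
The volume can halve only $O(b+1)$ times. By (3), for small $\epsilon$ there is therefore a $k$ with $V_{k+T-1}\ge V_k/2$. Keep only the frames $k,\dots,k+T-1$ and their families.

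Apply an invertible linear map to $\psi$ so that the increments of frame $k$ become the standard basis. This preserves (4). Each of the $T$ frames now has volume at least $1/2$. By Cramer's rule and the maximality of frame $k$, every increment of $\psi$ within a retained cell has sup norm at most 1.

Cut the retained cells into *pieces* at the endpoints of the intervals of the $T$ frames. The number of pieces is bounded independently of $\epsilon$. Pass to a subsequence along which the ordered arrangement of pieces, frames, cells and families is fixed. Passing to a further subsequence, we may assume that for each piece $e$ the increment of $\psi$ converges to some $D_e$, and $|e|/\ell$ converges to some $\lambda_e$.

Each increment in a frame is a sum of increments over pieces of its family, so condition 1 of Lemma 7 holds. The $\lambda_e$ sum to 1 in each cell, so condition 2 holds.

**Step 3: The volume argument.** Fix pieces $e_1<\dots<e_M$. On the box $E=e_1\times\dots\times e_M$ define
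$$H(\mathbf x)=\big(\Psi(\mathbf x),\ \mathbf w^\intercal\mathbf x/\ell\big)=\sum_{i=1}^M\big(\psi(x_i),\ w_ix_i/\ell\big)\in\mathbb R^M .$$
Points of $E$ have non-decreasing coordinates, and $\nabla g=\mathbf w+o(1)$ on $E$ because $n\ell\to0$. Hence, uniformly for $\mathbf x,\mathbf y\in E$,
$$f(\mathbf x)-f(\mathbf y)=\mathbf w^\intercal(\mathbf x-\mathbf y)+o(\ell).$$
By (3) and (4), every line parallel to the last coordinate axis meets $H(E)$ in a set of diameter at most $2\epsilon/\ell+o(1)=o(1)$. The projection $\Psi(E)$ lies in a cube of side $M$. Thus $\operatorname{vol}H(E)\to0$.

The set $H(E)$ is a Minkowski sum of $M$ curves, whose increments converge to the columns in (2). Lemma 4 therefore gives (2). By Lemma 7 all entries of $\mathbf w$ are equal, which is a contradiction. ∎

*Proof of Theorem 6, part 2.* Take $\phi(x)=A(x,x^2,\dots,x^M)$. If $\|\Phi(\mathbf x)-\Phi(\mathbf y)\|_\infty\le1$, Newton's identities show that the monic polynomials with roots $\mathbf x$ and $\mathbf y$ have coefficients within $O(1/A)$. By Ostrowski's bound, $|f(\mathbf x)-f(\mathbf y)|=O(A^{-1/M})$. Taking $A$ to be a large multiple of $\epsilon^{-M}$ gives the upper bound.

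Conversely, $f$ is continuous and non-constant, so it takes $\Omega(1/\epsilon)$ values which are pairwise more than $2\epsilon$ apart. The corresponding latent vectors are pairwise more than 1 apart. There are at most $\prod_j(1+M\operatorname{osc}\phi_j)\le M^N2^{b(\phi)}$ such vectors. ∎

#### 3.3.2 Implications and Limitations

Theorem 6 assumes nothing about the encoder beyond continuity, so it applies to networks of any size. It also constrains the decoder. A ReLU decoder of depth $d$, with layers of width at most $W$ and weights bounded by $A$, is $(WA)^d$-Lipschitz. If $N<M$ and the encoder takes values in $[0,1]^N$, then (1) forces $d\log(WA)=\Omega(1/\epsilon)$.

The theorem concerns worst-case error and *absolute* perturbations of the latent vector, such as fixed-point rounding and additive noise. It does not bound the length of floating-point words. Log-sum-exp can be evaluated in floating point because the exponent field absorbs its range, and the theorem shows that a range of this order is unavoidable.

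Finally, the compactness argument gives no value for $c$. We now obtain explicit constants for $\max$ by a different method.

## 4 The Precision Needed for the Maximum

**Theorem 8.** *Let $1\le N<M$ and $m=M-N$.*

1. *We have*
$$B_N(\max,\epsilon)\ge r\Big(\frac1{2\epsilon}-1\Big)-N\log M,\qquad r:=\max\Big\{\log\frac m{\sqrt N},\ -\log\Big(1-\Big(\frac m{m+1}\Big)^N\Big)\Big\}>0 .$$
2. *We have*
$$B_N(\max,\epsilon)\le\frac{\log M}{2\epsilon}+\log\frac1\epsilon+1.$$
3. *For an absolute constant $C$,*
$$B_N(\max,\epsilon)\le\frac1{2\epsilon}\Big(\log\frac M{\sqrt N}+C+C\,\frac{\log M\log N}N\Big)+O_M\Big(\log\frac1\epsilon\Big).$$

To read off the rate, write $R^-(M,N)$ and $R^+(M,N)$ for the lower and upper limits of $2\epsilon B_N(\max,\epsilon)$ as $\epsilon\to0$.

**Corollary 9.** *We have $R^-(M,1)=R^+(M,1)=\log M$. For every $N\le M/2$,*
$$\log\frac M{\sqrt N}-1\ \le\ R^-\ \le\ R^+\ \le\ \log\frac M{\sqrt N}+\begin{cases}O(1)&N\ge(\log M)^2,\\ \log\log M&N<(\log M)^2,\end{cases}$$
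*where the $O(1)$ is an absolute constant.*

The first case follows from part 3 of the theorem, and the second from part 2. In particular, log-sum-exp has the optimal rate to leading order whenever $N=M^{o(1)}$. At $N=\lfloor M/2\rfloor$ the rate is still $\frac12\log M+O(1)$. At $N=M$ it is zero.

### 4.1 Proving the Lower Bound

The proof has two parts:

1. **Lemma 10:** points near the convex hull of a curve are differences of short sums of points on the curve. An encoder for $\max$ must therefore keep moving far outside the convex hull of its earlier values.
2. **Lemma 11:** each such move enlarges the convex hull by a fixed factor.

The first lemma uses repeated halving, an idea from Stromquist and Woodall (1985) and from the rounding method of Lovász et al. (1986).

**Lemma 10.** *Let $I$ be a compact interval, let $\phi:I\to\mathbb R^N$ be continuous, and let $K=\operatorname{conv}\phi(I)$. For any integer $m\ge0$, every $z\in K+m(K-K)$ can be written as*
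$$z=\sum_{i=1}^{m+N}\phi(y_i)-\sum_{i=1}^{m+N-1}\phi(x_i),\qquad x_i,y_i\in I.\tag{5}$$

*Proof.* We work with finitely supported signed measures $\nu$ on $I$. Write $\phi(\nu)=\int\phi\,d\nu$, and let $\|\nu\|$ be the sum of the absolute values of the weights. We first prove a halving step.

> If $\nu$ has integer weights and even total mass, there is a measure $\nu'$ with integer weights and half the mass such that $\phi(\nu')=\phi(\nu)/2$ and $\|\nu'\|\le\|\nu\|/2+N$.

The points of odd weight are even in number. If there are none, take $\nu'=\nu/2$. Otherwise call them $a_1<b_1<\dots<a_k<b_k$. Translate the arcs $\phi|_{[a_i,b_i]}$ so that they join into one continuous path, and apply Theorem 3. This divides the intervals $[a_i,b_i]$, using at most $N$ interior cuts in total, into intervals $[u,v]$ with signs $\sigma$ such that
$$\mu:=\sum\sigma(\delta_v-\delta_u)$$
satisfies $\phi(\mu)=0$. The mass of $\mu$ is zero.

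Write $\mu=\mu_0+\mu_1$, where $\mu_0$ has weight $\pm1$ at each $a_i$ and $b_i$, and $\mu_1$ has weight $0$ or $\pm2$ at each interior cut. Both measures $\nu_\pm=(\nu\pm\mu)/2$ then have integer weights, the required mass and the required integral. Since $|j+1|+|j-1|=2|j|$ for odd $j$, we have $\|\nu+\mu_0\|+\|\nu-\mu_0\|=2\|\nu\|$. Therefore
$$\|\nu_+\|+\|\nu_-\|\le\|\nu\|+\|\mu_1\|\le\|\nu\|+2N,$$
and one of $\nu_\pm$ completes the halving step.

Now write $z=\phi(\nu)$ with $\nu=\pi_1+m(\pi_2-\pi_3)$, where the $\pi_i$ are finitely supported probability measures. Suppose first that their weights are multiples of $2^{-J}$. Halving $2^J\nu$ a total of $J$ times gives a measure $\nu'$ with integer weights, mass 1 and $\phi(\nu')=z$, such that
$$\|\nu'\|\le2m+1+N(1+\tfrac12+\dots+2^{1-J})<2m+2N+1 .$$
As $\|\nu'\|$ is odd, it is at most $2m+2N-1$. The positive part of $\nu'$ thus has mass at most $m+N$, and its negative part has mass one less. Adding the same points to both parts gives (5).

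Points $z$ with dyadic weights are dense in $K+m(K-K)$, and the set of points of the form (5) is compact. The general case follows. ∎

For a convex body $S\subset\mathbb R^N$, define
$$G(S):=\sup_\pi\sqrt{\det\operatorname{Cov}(\pi)},$$
where $\pi$ ranges over probability measures on $S$. Like volume, $G$ is positive, monotone and translation-invariant, and a linear map multiplies it by the absolute determinant. The update used for $G$ below is familiar from optimal design and ellipsoidal rounding (Khachiyan, 1996).

**Lemma 11.** *Let $S\subset S'$ be convex bodies in $\mathbb R^N$, let $m\ge1$, and suppose that $S'$ contains a point $z\notin S+m(S-S)$. Then*
$$\operatorname{vol}S\le\Big(1-\Big(\frac m{m+1}\Big)^N\Big)\operatorname{vol}S',\qquad G(S')\ge\frac m{\sqrt N}\,G(S).$$

*Proof.* By separation there is an affine function $u$ with $u(S)=[0,1]$ and $u(z)>m+1$. Let $H=\operatorname{conv}(S\cup\{z\})\subset S'$. The set $(z+mH)/(m+1)$ lies in $H$. It is disjoint from $S$, because $u>1$ on it. This gives the first inequality.

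For the second, let $\pi$ be a probability measure on $S$ with mean $\bar z$ and invertible covariance $\Sigma$. Put $v=z-\bar z$. The variance of $u$ under $\pi$ is at most $1/4$, and $u(z)-u(\bar z)\ge m$. By the Cauchy–Schwarz inequality, $v^\intercal\Sigma^{-1}v\ge4m^2$.

Let $s=1/(N+1)$. The measure $(1-s)\pi+s\delta_z$ on $S'$ has covariance $(1-s)(\Sigma+svv^\intercal)$, with determinant
$$(1-s)^N(1+s\,v^\intercal\Sigma^{-1}v)\det\Sigma\ \ge\ \frac{4m^2}N\Big(\frac N{N+1}\Big)^{N+1}\det\Sigma\ \ge\ \frac{m^2}N\det\Sigma .$$
Taking the supremum over $\pi$ completes the proof. ∎

*Proof of Theorem 8, part 1.* Let $\phi$ $\epsilon$-resolve $\max$. Put $\delta=1/(2m+1)$ and
$$K_t=\operatorname{conv}\phi([0,t]),\qquad S_t=K_t+[-\delta,\delta]^N.$$
We claim that, for $s>t+2\epsilon$,
$$\phi(s)\notin S_t+m(S_t-S_t)=K_t+m(K_t-K_t)+[-1,1]^N .$$
Otherwise, since $m+N=M$, Lemma 10 gives points $x_i,y_i\in[0,t]$ with
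$$\|\Phi(s,x_1,\dots,x_{M-1})-\Phi(y_1,\dots,y_M)\|_\infty\le1.$$
The maxima of these two inputs differ by more than $2\epsilon$, which contradicts Definition 1.

Let $n$ be the largest integer strictly below $1/(2\epsilon)$. By the claim, Lemma 11 applies to each pair $S_{i/n}\subset S_{(i+1)/n}$. Hence one of $\operatorname{vol}$ and $G$ grows by a factor of at least $2^{rn}$ between $S_0$ and $S_1$.

The body $S_0$ is a cube of side $2\delta\ge1/M$, and $S_1$ lies in a box with sides $1+\operatorname{osc}\phi_j$. Neither quantity can therefore grow by more than $M^N2^{b(\phi)}$. We obtain $b(\phi)\ge rn-N\log M$, and $n\ge1/(2\epsilon)-1$. ∎

### 4.2 Proving the Upper Bounds

*Proof of Theorem 8, part 2.* We use log-sum-exp, in the form $\phi(x)=\epsilon^{-1}(M+\epsilon)^{x/(2\epsilon)}$. If $\max\mathbf y=t$ and $\max\mathbf x>t+2\epsilon$, then
$$\Phi(\mathbf x)-\Phi(\mathbf y)>(M+\epsilon)\phi(t)-M\phi(t)\ge1.$$
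The cost is at most $\log\phi(1)$, which satisfies the stated bound. ∎

Log-sum-exp grows by a factor of $M$ over each distance $2\epsilon$ because one large element must outweigh $M$ slightly smaller ones. If the decoder could estimate the contribution of the smaller elements, the large element would only have to outweigh the error in that estimate. We use the spare coordinates to estimate local counts to within $O(M/\sqrt N)$.

Estimating counts from nearly orthogonal vectors is a standard sketching technique (Nelson et al., 2014). Here the number of counts is unbounded as $\epsilon\to0$, so we reuse the vectors periodically with slowly increasing weights. The gain of $\sqrt N$ was suggested by the similar factor in Schäffer's (1970) inequality between determinants and norms of inverses.

*Proof of Theorem 8, part 3.* For $N\le6$ the claim follows from part 2. Otherwise, Bertrand's postulate gives an odd prime $p\ge N/6$ with $2p+1\le N$.

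**The encoder.** Consider the $p^2$ vectors
$$\big(e^{2\pi\mathrm i(\alpha j^2+\beta j)/p}\big)_{j\in\mathbb F_p}\in\mathbb C^p,\qquad\alpha,\beta\in\mathbb F_p .$$
The inner product of two distinct vectors is zero or a quadratic Gauss sum, so it has modulus at most $\sqrt p$. List the vectors periodically as $\sigma_0,\sigma_1,\dots$, with period $P=p^2$.

Define $\theta>1$ by $\theta^P=\sqrt p$, so that $\theta<4/3$. Let $q$ be the least integer with
$$(2/\theta)^q\ge36M/\sqrt p,\tag{6}$$
and note that $q\ge5$. For $0\le l\le l_*:=\lceil q/(2\epsilon)\rceil$, define the hat functions
$$\Lambda_l(x)=\max\{0,\,1-|qx/(2\epsilon)-l|\},$$
which sum to 1 on $[0,1]$. Set
$$\phi(x)=\sum_l\Lambda_l(x)\,\big(2^l,\ \theta^l\sigma_l\big)\in\mathbb R\times\mathbb C^p=\mathbb R^{2p+1}.$$

**Correctness.** Suppose for a contradiction that $\|\Phi(\mathbf x)-\Phi(\mathbf y)\|_\infty\le1$ and $\max\mathbf x>\max\mathbf y+2\epsilon$. Put
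$$c_l=\sum_i\Lambda_l(x_i)-\sum_i\Lambda_l(y_i),\qquad n=\Big\lceil\frac{q\max\mathbf x}{2\epsilon}\Big\rceil>q .$$
Then $\sum_l|c_l|\le2M$, and $c_l=0$ for $l>n$. The elements of $\mathbf y$ contribute nothing to $c_l$ for $l>n-q$. Those $c_l$ are therefore non-negative, and $c_{n-1}+c_n\ge1$.

We claim that
$$|c_l|\le\frac{3M}{\sqrt p}\,\theta^{n-l}\qquad(0\le l\le n).\tag{7}$$
For $l\le n-P$ this follows from $|c_l|\le M$, so let $l>n-P$. The entries of $\sum_kc_k\theta^k\sigma_k$ have modulus at most $\sqrt2$, and hence so does its inner product with $\sigma_l/p$.

In that inner product $c_l$ has coefficient $\theta^l$. Every other $c_k$ with $k\le n$ has a coefficient of modulus at most $\theta^n/\sqrt p$. This follows from the Gauss sum bound if $k\not\equiv l\pmod P$, and from $k\le l-P$ otherwise. Thus
$$|c_l|\theta^l\le\sqrt2+2M\theta^n/\sqrt p\le3M\theta^n/\sqrt p,$$
which proves (7).

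By (6) and (7), the first coordinate of $\Phi(\mathbf x)-\Phi(\mathbf y)$ is
$$\sum_lc_l2^l\ \ge\ 2^n\Big(\frac12-\frac{3M}{\sqrt p}\sum_{i\ge q}(\theta/2)^i\Big)\ \ge\ 2^n\Big(\frac12-\frac{9M}{\sqrt p}(\theta/2)^q\Big)\ \ge\ 2^{n-2}>1 .$$
This is the required contradiction.

**Cost.** The first coordinate costs at most $l_*$, and each of the other $2p$ coordinates costs at most $\log(3\theta^{l_*})$. Since $\log\theta=(\log p)/(2p^2)$,
$$b(\phi)\le\frac q{2\epsilon}\Big(1+\frac{\log p}p\Big)+O_M(1),\qquad q\le1+\frac{\log(36M/\sqrt p)}{1-\log\theta}.$$
The coefficient of $1/(2\epsilon)$ is at most $\log(M/\sqrt p)+O(1+\log M\log p/p)$, with an absolute implied constant. The result follows because $N/6\le p\le N$. ∎

### 4.3 Open Questions

Our bounds on the rate do not meet when $M-N$ is much smaller than $M$. For example, Theorem 8 shows that $R^-(M,M-1)>0$, but we do not know whether this rate stays bounded away from zero as $M$ grows. For the median, we have found the order in $\epsilon$ when $M/2<N<M$, but not the constant. For vector-valued elements, our lower bounds apply to the restriction of the target to any line segment, but the dimension at which logarithmic precision becomes possible may be larger than $M$.

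## 5 Conclusion

For a set function with a kink, a latent space of fewer than $M$ dimensions requires $\Omega(1/\epsilon)$ bits, if approximation is possible at all. With $M$ dimensions, every Lipschitz set function needs only $O(\log(1/\epsilon))$ bits. For $\max$, log-sum-exp attains the optimal one-dimensional rate, and further dimensions reduce that rate from $\log M$ to about $\log(M/\sqrt N)$ while $N\le M/2$. Once precision is counted, the dimension needed to represent $\max$ is also the dimension needed to approximate it efficiently.

## Appendix A. Proofs and Additional Results

### A.1 Proof of Lemma 7

Fix $j\in\{1,\dots,N\}$. We show that $w_j=w_{j+1}$. We call a set of pieces independent, or a basis, if their vectors $D_e$ have that property.

**Finding three bases which differ only in position $j$.** In each family, take the first cell at which the vectors of that family, read in order, reach rank $j$. This cell contains a non-zero vector. The vectors of the family before this cell have rank at most $j-1$, so those in or after it have rank at least $N-j+1$.

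List the chosen cells as $C_1<\dots<C_T$. Let $X_i$ be the span of all vectors in or before $C_i$, and let $Y_i$ be the span of all vectors in or after $C_i$. Then
$$\dim X_i\ge j,\qquad\dim Y_i\ge N-j+1,\qquad X_i+Y_i=\mathbb R^N.$$
The $X_i$ increase and the $Y_i$ decrease, so the pair $(X_i,Y_i)$ changes at most $2N$ times. It therefore has a constant value $(X,Y)$ on a run $a\le i\le b$ of at least $2\cdot4^N+3$ indices.

Choose a basis $\mathcal X$ of $X$ from the pieces in or before $C_a$, and a basis $\mathcal Y$ of $Y$ from the pieces in or after $C_b$. For each $a<i<b$, choose a piece $e_i$ in $C_i$ with non-zero vector. This vector lies in $X\cap Y$.

For each such $i$, we find $P\subset\mathcal X$ and $Q\subset\mathcal Y$, with $|P|=j-1$ and $|Q|=N-j$, such that $P\cup\{e_i\}\cup Q$ is a basis of $\mathbb R^N$. Start with $N-\dim Y\le j-1$ pieces of $\mathcal X$ which form a basis modulo $Y$. Together with $e_i$ they are independent. Since $\dim X\ge j$, we can enlarge them to a set $P\subset\mathcal X$ of size $j-1$ with $P\cup\{e_i\}$ still independent. Finally, $P\cup\mathcal Y$ spans $\mathbb R^N$, so we can complete the basis from $\mathcal Y$.

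There are at most $4^N$ pairs $(P,Q)$ and more than $2\cdot4^N$ indices $i$. Three indices $i<i'<i''$ therefore share a pair. Put $e=e_i$ and $e''=e_{i''}$, and let $e'$ be a piece of $C_{i'}$ with $\lambda_{e'}\ne0$. These pieces are ordered as $P<e<e'<e''<Q$.

**Comparing the weights.** Form the columns of (2) for the pieces of $P$ in positions $1,\dots,j-1$ and the pieces of $Q$ in positions $j+2,\dots,N+1$. These $N-1$ columns are independent, so the quotient of $\mathbb R^{N+1}$ by their span is a plane.

For a piece $c$, let $\alpha_c$ and $\beta_c$ be the images in this plane of $(D_c,w_j\lambda_c)$ and $(D_c,w_{j+1}\lambda_c)$. Let $\zeta$ be the image of $(0,\dots,0,1)$. Since $P\cup\{e\}\cup Q$ is a basis, $\alpha_e$ and $\zeta$ are independent. Similarly, $\beta_{e''}\ne0$.

By (2), $\alpha_c$ and $\beta_d$ are dependent whenever $P<c<d<Q$. The pair $(e,e'')$ shows that $\alpha_e$ and $\beta_{e''}$ span the same line. The pairs $(e,e')$ and $(e',e'')$ show that this line contains $\beta_{e'}$ and $\alpha_{e'}$. It therefore contains
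$$\beta_{e'}-\alpha_{e'}=(w_{j+1}-w_j)\lambda_{e'}\zeta.$$
The line does not contain $\zeta$, and $\lambda_{e'}\ne0$. Hence $w_j=w_{j+1}$. ∎

### A.2 Order Statistics

**Proposition 12.** *If $f$ is the $k$-th largest element and $k\le N<M$, then $B_N(f,\epsilon)=\Theta(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* The lower bound is Theorem 6. For the upper bound we use the usual tropical limit of the elementary symmetric polynomials. Let $a=(M+1)/\epsilon$ and
$$\phi(x)=A\,(2^{ax},2^{2ax},\dots,2^{kax}).$$
For $0\le j\le k$, let $E_j(\mathbf x)\ge1$ be the $j$-th elementary symmetric polynomial of the numbers $2^{ax_i}$, and let $s_j(\mathbf x)$ be the sum of the $j$ largest inputs. Then
$$as_j\le\log E_j\le as_j+M.$$

By Newton's identities, $E_j$ is a fixed polynomial in the coordinates of $\Phi/A$, which are bounded by $M2^{ka}$. We can therefore choose $A=2^{O(a)}$ so that $\|\Phi(\mathbf x)-\Phi(\mathbf y)\|_\infty\le1$ implies $|E_j(\mathbf x)-E_j(\mathbf y)|\le1$ for all $j\le k$. The logarithms then differ by at most 1, so
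$$|s_j(\mathbf x)-s_j(\mathbf y)|\le(M+1)/a=\epsilon.$$
Since $f=s_k-s_{k-1}$, the encoder $\epsilon$-resolves $f$. Its cost is $O(a)$. ∎
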